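# On approximating linear classes by small sets and their convex hulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small a class of functions can be if it imitates, at one fixed scale, the linear functionals on the unit ball of a normed space. If the space is infinite dimensional, we show that such a class has uniform $L_2$ entropy at least of order $\delta^{-2}$ at every small scale $\delta$. Hence no multiple of the convex hull of a VC class approximates the dual unit ball uniformly with an error smaller than $1$.

We then determine the least VC dimension of a Boolean class which reproduces every half-space outside a margin $\gamma$. In $n$-dimensional Euclidean space it is of order $n/\log n$ for every fixed $\gamma<1$, which answers a question of Alon, Hanneke, Holzman and Moran. For $\gamma$ below an absolute constant, a lower bound of order $n\log(2/\gamma)/\log(2n/\gamma)$ holds for every $n$-dimensional norm. It is sharp up to a factor which depends only on a nontrivial type of the space and on the type constant. If one allows linear combinations of a fixed, sufficiently large total weight, the Euclidean answer drops to $(1+o(1))\log_2 n$.

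**Keywords:** Convex hulls, covering numbers, VC dimension, margin, type

## 1. Introduction

Two constructions in Learning Theory produce large classes whose sample complexity does not depend on any ambient dimension. One is the convex hull of a small class, which underlies voting methods. The other is the class of linear functionals of norm at most one on the unit ball of a Banach space of nontrivial type, which underlies large margin methods. Mendelson (2001) estimated the size of both, and bounded the fat-shattering dimension of a convex hull by viewing it as a linear class. We ask whether there is a reduction in the other direction. Can a linear class be replaced by a small class, or at least by the convex hull of one?

Exact containment is easy to rule out. The convex hulls studied by Mendelson have entropy $o(\delta^{-2})$ as $\delta\to0$, while the unit ball of a Hilbert space has entropy of order $\delta^{-2}$. But a classifier with a margin only needs the functionals up to a fixed accuracy, say $1/100$. It is natural to expect that a well chosen perturbation of that size could erase everything that happens at much finer scales.

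The Boolean form of this problem was raised by Alon et al. (2021). They asked whether large margin classifiers can be given labels inside the margin so that the resulting class has a VC dimension independent of the dimension of the space. They showed that such a completion is impossible for certain other learnable classes of partial functions. For half-spaces, the Borsuk–Ulam theorem shows that a completion cannot have bounded sign-rank (Hatami et al., 2023) or bounded Littlestone dimension (Blondal et al., 2025). Chornomaz et al. (2025) related the VC question to a topological invariant of the class. To our knowledge, no lower bound on the VC dimension which grows with the dimension $n$ has been published, and neither has an upper bound $o(n)$. The opposite problem, of embedding a learnable class in a linear one, is treated by Ashlagi et al. (2026).

We show that the fine scales cannot be erased. The idea is to regard the approximation error as a bounded kernel on pairs of a functional and a point. After a change of measure of relative entropy $O(n)$, this kernel has operator norm $O(1/n)$ on functions of mean zero. Such a change of measure is too mild to degenerate the linear kernel, so the functionals can be recovered from their approximations. This gives a lower bound of order $n/\log n$ on the VC dimension. The logarithm is not an artifact of the proof: we construct classes which attain the bound.

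Section 2 contains the entropy estimates. Section 3 contains the construction and the results on the VC dimension.

### 1.1 Definitions, notation and known results

All spaces are real. The unit balls of $X$ and of its dual are $B(X)$ and $B(X^*)$, and we regard $B(X^*)$ as a class of functions on $B(X)$. We write $|\cdot|$ for the Euclidean norm and for cardinality, put $\mathrm{absconv}(F)=\mathrm{conv}(F\cup -F)$, and set $\mathrm{sign}(0)=1$. The letters $c,C$ denote positive constants, absolute unless a dependence is shown, which may differ between occurrences.

Let $N(\delta,F,L_2(\mu))$ be the least number of closed $L_2(\mu)$ balls of radius $\delta$ which cover $F$. The *uniform entropy* of $F$ is
$$H(\delta,F)=\sup_\mu\log N(\delta,F,L_2(\mu)),$$
where $\mu$ ranges over the finitely supported probability measures. No measurability of $F$ is needed.

A set $S$ is *$\delta$-shattered* by $F$ if there is $r:S\to\mathbb R$ such that, for every $\sigma\in\{-1,1\}^S$, some $f\in F$ satisfies $\sigma(x)(f(x)-r(x))\ge\delta$ on $S$. The supremum of the sizes of such sets is $\mathrm{fat}_\delta(F)$. A *Boolean* class is a class of $\{-1,1\}$-valued functions. For such a class and $\delta\le1$, this number is the VC dimension.

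For $1<p\le 2$, the *type constant* $T_p(X)$ is the least $T$ such that $\mathbb E\|\sum\varepsilon_ix_i\|\le T(\sum\|x_i\|^p)^{1/p}$ for all finite sequences in $X$, where the $\varepsilon_i$ are independent random signs. The space has *nontrivial type* if $T_p(X)<\infty$ for some $p>1$.

**Definition 1.1** *Let $F$ be a class of real functions on $B(X)$, and let $0<\varepsilon,\gamma<1$.*

1. *$F$ **$\varepsilon$-approximates** $B(X^*)$ if for every $x^*\in B(X^*)$ there is $f\in F$ with $|f-x^*|\le\varepsilon$ on $B(X)$.*
2. *$F$ **separates $X$ with margin $\gamma$** if for every $x^*\in B(X^*)$ there is $f\in F$ such that $f(x)\ge1$ whenever $x^*(x)\ge\gamma$, and $f(x)\le-1$ whenever $x^*(x)\le-\gamma$.*
3. *$\mathrm{vc}(X,\gamma)$ is the least VC dimension of a Boolean class which separates $X$ with margin $\gamma$.*

If $F$ $\varepsilon$-approximates $B(X^*)$, then $\frac{2}{1-\varepsilon}F$ separates $X$ with margin $\frac{1+\varepsilon}{2}$. The class $\{\mathrm{sign}\,x^*\}$ shows that $\mathrm{vc}(X,\gamma)\le\dim X$. Truncating the members of a class to $[-1,1]$ preserves separation and does not increase the entropy.

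We use two known estimates. The first is due to Mendelson and Vershynin (2003). The second is Theorem 3.4 of Mendelson (2001); see also Gurvits (2001).

**Theorem 1.2** *Let $0<\delta<1$.*

1. *If $F$ maps into $[-1,1]$, then $H(\delta,F)\le C\,\mathrm{fat}_{c\delta}(F)\log(2/\delta)$. In particular, a Boolean class satisfies $H(\delta,F)\le C\,\mathrm{VC}(F)\log(2/\delta)$.*
2. *For every Banach space $X$ and $1<p\le2$, $\mathrm{fat}_\delta(B(X^*))\le (T_p(X)/\delta)^{p/(p-1)}$.*

### 1.2 The main results

Our first result says that information at one scale forces large entropy at much finer scales. The class $F$ need not be convex, and its members need not be continuous.

**Theorem 1.3**

1. *If $\dim X=n$ and $F$ $\varepsilon$-approximates $B(X^*)$, then*
$$H\Big(\frac{\varepsilon}{\sqrt n},F\Big)\ge n\log\frac c\varepsilon .$$
2. *If $X$ is infinite dimensional and $F$ separates $X$ with margin $\gamma<1$, then for every $0<\delta\le c(\gamma)$,*
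$$H(\delta,F)\ge \frac{c(\gamma)}{\delta^2}.$$

Both bounds have the right order. For the first, $B(X^*)$ has an $\varepsilon$-net of size $(3/\varepsilon)^n$. For the second, if $X$ is a Hilbert space, then $H(\delta,\gamma^{-1}B(X^*))\le C(\gamma\delta)^{-2}$ by Sudakov's inequality.

**Corollary 1.4** *Let $X$ be infinite dimensional, and let $F$ be a uniformly bounded class on $B(X)$ with $\int_0^1\sqrt{H(\delta,F)}\,d\delta<\infty$. Then no multiple of $\mathrm{absconv}(F)$ separates $X$ with a margin $\gamma<1$, and no multiple $\varepsilon$-approximates $B(X^*)$ with $\varepsilon<1$.*

By Theorem 1.2, this applies to both families considered by Mendelson (2001): VC classes, and bounded classes with $\mathrm{fat}_\delta(F)=O(\delta^{-p})$ for some $p<2$. Note that the zero function already achieves the error $1$.

In finite dimensions we obtain matching bounds.

**Theorem 1.5** *There is an absolute constant $\gamma_0>0$ for which the following holds. Let $\dim X=n\ge2$.*

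1. *If $0<\gamma\le\gamma_0$, then*
$$\mathrm{vc}(X,\gamma)\ge c\,n\,\frac{\log(2/\gamma)}{\log(2n/\gamma)}.$$
2. *If $0<\gamma<1$ and $T_p(X)\le T$ for some $1<p\le2$, then*
$$\mathrm{vc}(X,\gamma)\le C(p,T)\,n\,\frac{\log(2/\gamma)}{\log(2n/\gamma)}.$$
3. *For every $0<\gamma<1$,*
$$c(\gamma)\frac n{\log n}\le \mathrm{vc}(\ell_2^n,\gamma)\le C(\gamma)\frac n{\log n}.$$

Finally, taking a convex hull reduces the required VC dimension exponentially, and no further.

**Theorem 1.6** *Fix $0<\gamma<1$ and $M\ge C/\gamma$. The least VC dimension of a Boolean class $G$ for which $M\,\mathrm{absconv}(G)$ separates $\ell_2^n$ with margin $\gamma$ is*
$$\log_2n+O(\log\log n),$$
*where the implied constant depends on $\gamma$ and $M$. If $\gamma\le\gamma_0$, the lower bound holds for every $n$-dimensional normed space.*

## 2. Entropy of approximating classes

We give two variational arguments. The first applies to every norm, but needs a small error. The second applies to every margin, and is carried out on the discrete cube. Both exploit the fact that the inner product cannot degenerate on a product of two measures of high entropy. This principle is familiar from lower bounds for the gap-Hamming problem (Chakrabarti and Regev, 2012).

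We need a few facts from Information Theory (see Cover and Thomas, 2006). Write $S$ for Shannon or differential entropy, and $D(\cdot\|\cdot)$ for relative entropy. If $\mu_\omega$ is a random probability measure with finitely many values and with mean $\mu$, then
$$\mathbb E D(\mu_\omega\|\mu_0)=D(\mu\|\mu_0)+\mathbb E D(\mu_\omega\|\mu). \tag{2.1}$$
On a finite set this gives $S(\mu)-\mathbb ES(\mu_\omega)=\mathbb ED(\mu_\omega\|\mu)$.

If $\varphi$ is bounded and has mean zero under $\mu$, then as $t\to0$,
$$D\big((1+t\varphi)\mu\,\|\,\mu\big)=\tfrac12t^2\|\varphi\|_{L_2(\mu)}^2+o(t^2). \tag{2.2}$$

If a random vector $W\in\mathbb R^n$ has a density and $\mathbb E|W|^2\le n\sigma^2$, then
$$S(W)\le n\log\big(\sigma\sqrt{2\pi e}\big). \tag{2.3}$$

For a kernel $A$ and signed measures $\mu,\nu$ we write $A(\mu,\nu)=\iint A\,d\mu\,d\nu$.

### 2.1 General norms

**Lemma 2.1** *Let $\mu_0,\nu_0$ be probability measures. Let $R(y,x)$ be a finite sum of products $a(y)b(x)$ of bounded measurable functions, with $|R|\le1$. For every $\Lambda>0$ there are probability measures $\mu,\nu$ such that*
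$$D(\mu\|\mu_0)+D(\nu\|\nu_0)\le2\Lambda$$
*and, for all bounded $\varphi,\psi$ of mean zero under $\mu$ and $\nu$ respectively,*
$$|R(\varphi\mu,\psi\nu)|\le\frac1\Lambda\|\varphi\|_{L_2(\mu)}\|\psi\|_{L_2(\nu)}.$$

**Proof:** Maximize
$$\Lambda R(\mu,\nu)-D(\mu\|\mu_0)-D(\nu\|\nu_0).$$
Every pair which does at least as well as $(\mu_0,\nu_0)$ satisfies the first assertion. The densities along a maximizing sequence of such pairs are therefore uniformly integrable, and a subsequence converges weakly in $L_1$. The first term converges along this subsequence, because $R$ has finite rank. Relative entropy is weakly lower semicontinuous. Hence there is a maximizer $(\mu,\nu)$.

Compare its value with the average of the values at the two pairs $((1\pm t\varphi)\mu,(1\pm t\psi)\nu)$. By (2.1) and (2.2), letting $t\to0$ gives
$$\Lambda R(\varphi\mu,\psi\nu)\le\tfrac12\big(\|\varphi\|_{L_2(\mu)}^2+\|\psi\|_{L_2(\nu)}^2\big).$$
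Normalizing $\varphi,\psi$ and changing the sign of $\varphi$ if necessary completes the proof. ■

**Proof of Theorem 1.3, part 1:** Identify $X$ and $X^*$ with $\mathbb R^n$, paired by the inner product. For $y\in B(X^*)$, let $f_y\in F$ approximate $y$. Choose Borel maps $x\mapsto\hat x$ and $y\mapsto\hat y$ of the two unit balls into themselves, with finite ranges, which move points by at most $\varepsilon/2$ in the respective norms. Put
$$R(y,x)=f_{\hat y}(\hat x)-\langle y,x\rangle .$$
This kernel has finite rank and $|R|\le2\varepsilon$.

Apply Lemma 2.1 to $R/2\varepsilon$ with $\Lambda=n$, where $\mu_0$ and $\nu_0$ are uniform on $B(X^*)$ and $B(X)$. The inequality of Bourgain and Milman (1987) states that $\mathrm{vol}\,B(X)\cdot\mathrm{vol}\,B(X^*)\ge(c_0/n)^n$ for an absolute constant $c_0$. The resulting measures therefore satisfy
$$S(\mu)+S(\nu)\ge n\log(c_0/n)-2n. \tag{2.4}$$

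The covariance of $\nu$ is invertible, since $\nu$ has a density. A linear change of the variable $x$, together with the dual change of $y$, preserves both the pairing and (2.4). We may thus assume that this covariance is the identity. By (2.3), $S(\nu)\le n\log\sqrt{2\pi e}$.

The functions $\psi_i(x)=x_i-\int x_i\,d\nu$ are orthonormal. Hence $Pf=(\int f\psi_i\,d\nu)_{i\le n}$ is a contraction from $L_2(\nu)$ to $\ell_2^n$, and $P\langle y,\cdot\rangle=y$. Let $Y$ have law $\mu$, and put $r(y)=PR(y,\cdot)$. Taking $\varphi=r_i-\mathbb Er_i(Y)$ and $\psi=\psi_i$ in Lemma 2.1 shows that $r_i(Y)$ has variance at most $(2\varepsilon/n)^2$. Thus
$$\mathbb E|r(Y)-\mathbb Er(Y)|^2\le4\varepsilon^2/n. \tag{2.5}$$

Let $\hat\nu$ be the image of $\nu$ under $x\mapsto\hat x$, and cover $F$ by $N$ balls of radius $\varepsilon/\sqrt n$ in $L_2(\hat\nu)$. Let $Z$ be the index of the first ball containing $f_{\hat Y}$. Composing the centers with $x\mapsto\hat x$ and applying $P$, we get vectors $p_1,\dots,p_N$ such that
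$$|Y+r(Y)-p_Z|\le\varepsilon/\sqrt n.$$
By (2.5), the vector $W=Y+\mathbb Er(Y)-p_Z$ satisfies $\mathbb E|W|^2\le9\varepsilon^2/n$. Given $Z$, it is a translate of $Y$. Therefore
$$S(\mu)\le\log N+S(Y\mid Z)\le\log N+S(W)\le\log N+n\log\frac{3\varepsilon\sqrt{2\pi e}}{n}.$$
Combining this with (2.4) and the bound on $S(\nu)$ gives $\log N\ge n\log\big(c_0/(6\pi e^3\varepsilon)\big)$. ■

A separating class yields an approximating class on a hyperplane, by averaging over a moving threshold.

**Corollary 2.2** *There is an absolute constant $\gamma_0>0$ such that if $\dim X=n\ge2$ and $F$ separates $X$ with margin $\gamma\le\gamma_0$, then*
$$H\Big(\frac\gamma{\sqrt n},F\Big)\ge\frac n4\log\frac2\gamma .$$

**Proof:** We may assume that $F$ maps into $[-1,1]$. Choose $x_0\in X$ and $y_0\in X^*$ of norm one with $y_0(x_0)=1$, and let $X_0=\ker y_0$. Let $t_1,\dots,t_k$ be the midpoints of a partition of $[-1,1]$ into $k\ge1/\gamma$ equal intervals. For a function $f$ on $B(X)$ define
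$$\tilde f(x)=\frac1k\sum_{j=1}^kf\Big(\frac{x+t_jx_0}2\Big),\qquad x\in B(X_0).$$
By Jensen's inequality, $f\mapsto\tilde f$ is a contraction from $L_2(\nu')$ to $L_2(\nu)$. Here $\nu'$ is the law of $(x+t_jx_0)/2$, where $x$ has law $\nu$ and $j$ is uniform and independent of $x$. So the class $\tilde F=\{\tilde f:f\in F\}$ satisfies $H(\delta,\tilde F)\le H(\delta,F)$.

Given $y\in B(X_0^*)$, define
$$y'(z)=\tfrac13\big(y(z-y_0(z)x_0)-y_0(z)\big).$$
Then $y'\in B(X^*)$, and $y'((x+tx_0)/2)=(y(x)-t)/6$ for $x\in X_0$. Let $f\in F$ correspond to $y'$ in Definition 1.1. The $j$-th term of $\tilde f(x)$ equals $1$ if $t_j\le y(x)-6\gamma$, and equals $-1$ if $t_j\ge y(x)+6\gamma$. It follows that
$$|\tilde f(x)-y(x)|\le6\gamma+1/k\le7\gamma.$$
Part 1 of Theorem 1.3 now gives $H(7\gamma/\sqrt{n-1},F)\ge(n-1)\log(c/7\gamma)$. This implies the claim when $\gamma_0$ is small enough. ■

### 2.2 Arbitrary margins

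When $\gamma$ is close to $1$, a separating class is constrained only on pairs which are almost equal or almost opposite. There is no small error kernel to which Lemma 2.1 could be applied. Instead, we reward two measures for concentrating near a common vertex of the cube, and examine the pair at which the kernel stops them from doing so. The linear tilts in Step 3 below are the infinitesimal steps of the stochastic localization of Eldan (2013).

**Theorem 2.3** *Let $0<\gamma<1$ and $Q=\{-1,1\}^n$. Suppose that $A:Q\times Q\to[-1,1]$ satisfies $A(u,v)=\mathrm{sign}\langle u,v\rangle$ whenever $|\langle u,v\rangle|\ge\gamma n$. Then the class $F=\{A(u,\cdot):u\in Q\}$ satisfies*
$$H\big(c(\gamma)/\sqrt n,F\big)\ge c(\gamma)\,n.$$

**Proof:** Replacing $A(u,v)$ by $-A(u,-v)$ preserves the hypothesis and the uniform entropy. We may therefore assume that the average of $A$ over $Q\times Q$ is at most $0$. Set
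$$\eta=1-\gamma,\qquad\beta=\frac{\eta^2}{64},\qquad K=\frac8\beta,\qquad\alpha=\frac\beta8e^{-3K}.$$

For probability measures $\mu,\nu$ on $Q$, let $U,V$ be independent with these laws, and put $m=\mathbb EU$ and $m'=\mathbb EV$. Let $s(a)$ be the entropy of a random sign with mean $a$. Then $s''(a)=-1/(1-a^2)$, so $s(a)+a^2/2$ is concave on $[-1,1]$. Define
$$J=\Big(\sum_is(m_i)-S(\mu)\Big)+\Big(\sum_is(m_i')-S(\nu)\Big)+\frac18|m-m'|^2,$$
$$W=\frac{|m|^2}n-2A(\mu,\nu).$$
By subadditivity of entropy, $J\ge|m-m'|^2/8$. Also, $W\le3$.

*Step 1. The choice of the measures.* Let $(\mu,\nu)$ maximize the continuous function $\alpha ne^{KW}-J$. The pair of uniform measures has $J=0$ and $W\ge0$, so the maximum is at least $\alpha n$. Put $\Lambda=K\alpha ne^{KW}$, evaluated at the maximizer. At this pair,
$$W\ge0,\qquad \Lambda\ge K\alpha n,\qquad J\le\frac\Lambda K\le\frac{\beta n}8. \tag{2.6}$$
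The exponential function lies above its tangent lines. Hence $(\mu,\nu)$ also maximizes $\Lambda W-J$, with $\Lambda$ now held fixed.

Since $W\ge0$, we have $A(\mu,\nu)\le1/2$. So $A(U,V)<1$, and consequently $\langle U,V\rangle<\gamma n$, with probability at least $1/4$. This gives $n-\langle m,m'\rangle\ge\eta n/4$. By (2.6), $|m-m'|^2\le\beta n$, and so
$$n-|m|^2\ge\frac{\eta n}4-|m|\,|m-m'|\ge\frac{\eta n}8.$$
Let $(\sigma_{ij})$ and $(\sigma'_{ij})$ be the covariance matrices of $U$ and $V$. As $\sigma_{ii}=1-m_i^2$, the Cauchy–Schwarz inequality yields
$$\frac1n\sum_i\sigma_{ii}^2\ge\beta. \tag{2.7}$$

*Step 2. Three upper bounds.* Let $(\mu_\omega,\nu_\omega)$ be a random pair of probability measures with finitely many values and with mean $(\mu,\nu)$. Let $\Delta$ and $\Delta'$ be the corresponding changes in $m$ and $m'$. The expected change of $W$ is
$$\frac1n\mathbb E|\Delta|^2-2\,\mathbb EA(\mu_\omega-\mu,\nu_\omega-\nu).$$
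The sum $\sum_is(m_i)$ decreases in expectation by at least $\frac12\mathbb E|\Delta|^2$, and likewise for $m'$. The last term of $J$ increases in expectation by $\frac18\mathbb E|\Delta-\Delta'|^2\le\frac14\mathbb E(|\Delta|^2+|\Delta'|^2)$. Maximality of $\Lambda W-J$ and (2.1) therefore imply
$$\tfrac14\mathbb E\big(|\Delta|^2+|\Delta'|^2\big)-2\Lambda\,\mathbb EA(\mu_\omega-\mu,\nu_\omega-\nu)\le\mathbb ED(\mu_\omega\|\mu)+\mathbb ED(\nu_\omega\|\nu). \tag{2.8}$$

We use (2.8) three times. First, let $Z$ be a function of $U$ with at most $N$ values. Take for $\mu_\omega$ the conditional law of $U$ given $Z$, and take $\nu_\omega=\nu$. This gives
$$\mathbb E\big|\mathbb E(U\mid Z)-m\big|^2\le4\log N. \tag{2.9}$$

Next, define $Pf=\mathbb Ef(V)(V-m')$. Take $\mu_\omega=\mu$ and $\nu_\omega=(1\pm t\psi)\nu$, where $\psi$ has mean zero and the sign is uniformly random. By (2.2), $|P\psi|^2\le2\|\psi\|^2_{L_2(\nu)}$. Since $P$ vanishes on constants,
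$$|Pf|\le\sqrt2\,\|f\|_{L_2(\nu)}\quad\text{for every }f. \tag{2.10}$$

Finally, take the pairs $((1\pm t\varphi)\mu,(1\mp t\psi)\nu)$ with $\varphi,\psi$ of mean zero. As in Lemma 2.1,
$$|A(\varphi\mu,\psi\nu)|\le\frac1{2\Lambda}\|\varphi\|_{L_2(\mu)}\|\psi\|_{L_2(\nu)}.$$
Put $g(u)=PA(u,\cdot)$. Choosing $\varphi=g_i-\mathbb Eg_i(U)$ and $\psi=v_i-m_i'$ shows that $g_i(U)$ has variance at most $1/(4\Lambda^2)$. Hence
$$\mathbb E|g(U)-\mathbb Eg(U)|^2\le\frac n{4\Lambda^2}. \tag{2.11}$$

*Step 3. A lower bound on the correlation of $g(U)$ with $U$.* Fix $i$ and consider the two pairs
$$\big((1\pm t(u_i-m_i))\mu,\ (1\pm t(v_i-m_i'))\nu\big).$$
The coordinate $m_j$ changes by $\pm t\sigma_{ij}$, and $m_j'$ by $\pm t\sigma'_{ij}$. We estimate the average change of each term, up to $o(t^2)$.

The term $-S(\mu)$ increases by $t^2\sigma_{ii}/2$, and $s(m_i)$ decreases by the same amount. (If $\sigma_{ii}=0$, neither changes.) For $j\ne i$, the term $s(m_j)$ decreases by at least $t^2\sigma_{ij}^2/2$. The same statements hold for $\nu$. The last term of $J$ increases by
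$$\frac{t^2}8\sum_j(\sigma_{ij}-\sigma'_{ij})^2\le\frac{t^2}2(m_i-m_i')^2+\frac{t^2}4\sum_{j\ne i}\big(\sigma_{ij}^2+\sigma_{ij}'^{\,2}\big),$$
where we used $|\sigma_{ii}-\sigma'_{ii}|\le2|m_i-m_i'|$. Altogether, $J$ increases by at most $t^2(m_i-m_i')^2/2$.

The average change of $W$ is at least $t^2\big(\sigma_{ii}^2/n-2\,\mathbb Eg_i(U)(U_i-m_i)\big)$. By maximality,
$$\Lambda\Big(\frac{\sigma_{ii}^2}n-2\,\mathbb Eg_i(U)(U_i-m_i)\Big)\le\frac12(m_i-m_i')^2.$$
Sum over $i$. The right-hand sides add up to at most $4J\le4\Lambda/K=\Lambda\beta/2$. By (2.7),
$$\mathbb E\langle g(U),U-m\rangle\ge\beta/4. \tag{2.12}$$

*Step 4. The entropy.* Cover $F$ by $N$ balls of radius $\delta=\beta/(24\sqrt n)$ in $L_2(\nu)$. Let $Z$ be the index of the first ball containing $A(U,\cdot)$, and put $\bar g=\mathbb E(g(U)\mid Z)$. By (2.10), $|g(U)-\bar g|\le3\delta$. Using (2.12), then (2.9) and (2.11), we get
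$$\begin{aligned}
\frac\beta4&\le\mathbb E\langle g(U)-\bar g,U-m\rangle+\mathbb E\big\langle\bar g-\mathbb Eg(U),\,\mathbb E(U\mid Z)-m\big\rangle\\
&\le3\delta\sqrt n+\frac{\sqrt{n\log N}}\Lambda .
\end{aligned}$$
Thus $\sqrt{n\log N}\ge\beta\Lambda/8\ge\alpha n$, that is, $\log N\ge\alpha^2n$. ■

### 2.3 Applications

**Corollary 2.4** *Let $0<\gamma<1$ and $\rho=2\gamma/(1+\gamma)$. Suppose that there is a linear map $T:\ell_2^n\to X$ with $\rho|z|\le\|Tz\|\le|z|$ for all $z$. If $F$ separates $X$ with margin $\gamma$, then $H(c(\gamma)/\sqrt n,F)\ge c(\gamma)n$.*

**Proof:** For $v\in Q$ put $x_v=Tv/\sqrt n\in B(X)$. By the Hahn–Banach theorem, for each $u\in Q$ there is $x_u^*\in B(X^*)$ with $x_u^*(Tz)=\rho\langle u,z\rangle/\sqrt n$. Let $f_u\in F$ correspond to $x_u^*$, and let $A(u,v)$ be the truncation of $f_u(x_v)$ to $[-1,1]$. Since $x_u^*(x_v)=\rho\langle u,v\rangle/n$, Theorem 2.3 applies with the margin $(1+\gamma)/2$. ■

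**Proof of Theorem 1.3, part 2:** By Dvoretzky's theorem (see Milman and Schechtman, 1986), a map $T$ as in Corollary 2.4 exists for every $n$. Let $a=c(\gamma)$ be the constant of that corollary. For $\delta\le a$ take $n=\lfloor a^2/\delta^2\rfloor$. Then
$$H(\delta,F)\ge H(a/\sqrt n,F)\ge an\ge\frac{a^3}{2\delta^2}.\qquad ■$$

**Proof of Corollary 1.4:** By Theorem 1.3 and the observation following Definition 1.1, it suffices to show that
$$H(\delta,\mathrm{absconv}(F))=o(\delta^{-2}).$$
For entropy of power type this follows from Carl et al. (1999), or from Theorem 2.1 of Mendelson (2001). For the general case we recall a standard argument (compare Bousquet et al., 2002).

Assume that $F$ is bounded by $1$, and fix $r>0$ and a finitely supported $\mu$. Choose $F_r\subset F$ of size at most $e^{H(r,F)}$ and a map $\pi:F\to F_r$ with $\|f-\pi f\|_{L_2(\mu)}\le2r$. Then
$$\mathrm{absconv}(F)\subset\mathrm{absconv}(F_r)+\mathrm{absconv}\{f-\pi f:f\in F\}.$$
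The first summand lies in the unit ball of a subspace of dimension at most $|F_r|$. By Dudley's entropy bound, the expected supremum of the isonormal Gaussian process on the second is at most $C\omega(r)$, where $\omega(r)=\int_0^{2r}\sqrt{H(t,F)}\,dt$. A volume estimate and Sudakov's inequality give
$$H(\delta,\mathrm{absconv}(F))\le e^{H(r,F)}\log(1+4/\delta)+C\omega(r)^2/\delta^2.$$
Multiply by $\delta^2$, let $\delta\to0$, and then let $r\to0$. ■

## 3. Type and the VC dimension

The lower bounds of Theorem 1.5 follow quickly from Section 2. Our main task here is to construct Boolean classes which attain them.

### 3.1 Rounding a finite class

We round each function $f$ at a threshold which depends on both $f$ and the point. Each $f$ receives a label of $L$ letters, and the $j$-th letter determines the $j$-th digit of its threshold. On any sample, the sign of $f$ is then decided at most points by an initial part of the label, and few initial parts can occur. The digits come from a random code, which is analyzed by the usual counting argument for list decoding.

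**Theorem 3.1** *Let $F$ be a finite class of real functions on a finite set $\Omega$, and let $\gamma>0$. Put $b=2^{48}$ and $\ell=\lceil\log_2|\Omega|\rceil+49$. Suppose that $d$ and $L$ are positive integers with*
$$|F|\le2^{dL},\qquad\ell^L\le2^d,\qquad H\big(\gamma b^{-L}/8,F\big)\le d\log2 .$$
*Then there is a Boolean class $\{g_f:f\in F\}$ of VC dimension less than $7d$ such that $g_f(x)=\mathrm{sign}f(x)$ whenever $|f(x)|\ge\gamma$.*

**Proof:** Let $m=7d$, let $\mathcal A$ be an alphabet of $2^d$ letters, and put $[b]=\{0,\dots,b-1\}$. We claim that there is a map $\xi:\mathcal A\times\Omega\to[b]$ with the following property.

> $(*)$ For every $S\subset\Omega$ of size $m$ and every $w:S\to[b]$, fewer than $\ell$ letters $z$ satisfy $\xi(z,x)=w(x)$ for at least $m/16$ points $x\in S$.

Choose the values of $\xi$ independently and uniformly. For fixed $S$ and $w$, a given letter has that many agreements with probability at most $2^mb^{-m/16}=2^{-2m}$. These events are independent for different letters. Hence $(*)$ fails with probability at most
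$$|\Omega|^mb^m\big(2^d2^{-2m}\big)^\ell\le\big(|\Omega|\,b\,2^{-\ell}\big)^m<1,$$
and the claim follows.

Assign to the functions $f\in F$ distinct labels $(z_1,\dots,z_L)\in\mathcal A^L$. For a word $w\in[b]^L$ put
$$\theta(w)=\gamma\sum_{j=1}^Lw_jb^{-j}\in[0,\gamma).$$
These numbers form an arithmetic progression of step $\tau=\gamma b^{-L}$, and their order is the lexicographic order of the words. Define
$$w_f(x)=\big(\xi(z_1,x),\dots,\xi(z_L,x)\big),\qquad g_f(x)=\mathrm{sign}\big(f(x)-\theta(w_f(x))\big).$$
Then $g_f(x)=\mathrm{sign}f(x)$ whenever $|f(x)|\ge\gamma$.

Fix $S\subset\Omega$ of size $m$. We count the restrictions of the functions $g_f$ to $S$. Cover $F$ by at most $2^d$ balls of radius $\tau/8$ in $L_2$ of the uniform measure on $S$. Consider the functions in one ball, with center $h$. For $x\in S$, let $w^*(x)$ be a word for which $\theta(w^*(x))$ is nearest to $h(x)$.

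By Chebyshev's inequality, $|f(x)-h(x)|<\tau/2$ at all but at most $m/16$ points of $S$. At such a point,
$$g_f(x)=1\ \text{ if }w_f(x)<w^*(x),\qquad g_f(x)=-1\ \text{ if }w_f(x)>w^*(x). \tag{3.1}$$

For $1\le j\le L$, let $\mathcal A_j$ be the set of letters $z$ such that $\xi(z,x)=w_j^*(x)$ for at least $m/16$ points of $S$. By $(*)$, $|\mathcal A_j|<\ell$. Cut the label of $f$ just after its first letter with $z_j\notin\mathcal A_j$, and keep the whole label if there is no such letter. The number of prefixes obtained in this way is at most
$$\sum_{j=1}^L\ell^{j-1}2^d\le\ell^L2^d\le2^{2d}.$$

If the prefix is the whole label, it determines $f$. Otherwise it ends with a letter $z_j\notin\mathcal A_j$. Then the $j$-th digits of $w_f(x)$ and $w^*(x)$ differ at all but at most $m/16$ points of $S$. At those points where they differ, the prefix decides which of the two words is larger. By (3.1), in either case $g_f|_S$ is within Hamming distance $m/8$ of a sign vector determined by $h$ and the prefix.

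A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements, since the binary entropy of $1/8$ is less than $0.55$. The number of restrictions to $S$ is therefore at most
$$2^d\cdot2^{2d}\cdot2^{0.55m}=2^{6.85d}<2^m.$$
Thus $S$ is not shattered. ■

### 3.2 The VC dimension of separating classes

**Proof of Theorem 1.5:** Let $G$ be a Boolean class which separates $X$ with margin $\gamma\le\gamma_0$. By Corollary 2.2 and Theorem 1.2,
$$\frac n4\log\frac2\gamma\le H\Big(\frac\gamma{\sqrt n},G\Big)\le C\,\mathrm{VC}(G)\log\frac{2\sqrt n}\gamma,$$
which proves part 1. Using Corollary 2.4 instead gives the lower bound of part 3. The upper bound of part 3 is a special case of part 2, because $T_2(\ell_2^n)=1$.

We turn to part 2. In this argument, constants may depend on $p$ and $T$. Put $r=1+p/(p-1)$ and $\kappa=1/(4r)$. By Theorem 1.2,
$$H(\delta,B(X^*))\le C\delta^{-r}\qquad(0<\delta<1). \tag{3.2}$$
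If $\gamma\le n^{-\kappa}$, or if $n$ is below a constant, the ratio $\log(2/\gamma)/\log(2n/\gamma)$ is bounded from below. In these cases the bound $\mathrm{vc}(X,\gamma)\le n$ suffices. We may thus assume that $\gamma>n^{-\kappa}$ and that
$$L=\lfloor\kappa\log_bn\rfloor\ge\max\{1,c\log n\}.$$

Let $\Omega\subset B(X)$ and $F\subset B(X^*)$ be $\gamma/3$-nets of size at most $(7/\gamma)^n$. We apply Theorem 3.1 to $F$ on $\Omega$, with $\gamma/3$ in place of $\gamma$. The scale at which the entropy is evaluated is $\gamma b^{-L}/24\ge n^{-2\kappa}/24$. By (3.2), the entropy at this scale is at most $C\sqrt n$. Also, $\ell\le Cn\log n$. All three hypotheses therefore hold for some integer
$$d\le C\Big(\frac{n\log(7/\gamma)}{\log n}+\log^2n+\sqrt n\Big)\le C\,n\,\frac{\log(2/\gamma)}{\log(2n/\gamma)}.$$

Extend the resulting Boolean functions to $B(X)$ by composing them with a map $x\mapsto\hat x$ to a nearest point of $\Omega$. This does not increase the VC dimension. Given $x^*\in B(X^*)$, choose $f\in F$ within distance $\gamma/3$ of it. Then $|f(\hat x)-x^*(x)|\le2\gamma/3$. So if $|x^*(x)|\ge\gamma$, then $|f(\hat x)|\ge\gamma/3$ and $g_f(\hat x)=\mathrm{sign}\,x^*(x)$. The extended class separates $X$ with margin $\gamma$. ■

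It follows that nontrivial type is exactly what allows one to save the logarithm.

**Corollary 3.2** *Let $X$ be an infinite dimensional Banach space and let $0<\gamma<1$. For $n\ge2$, let $v_n$ be the maximum of $\mathrm{vc}(E,\gamma)$ over the $n$-dimensional subspaces $E\subset X$. If $X$ has nontrivial type, then*
$$c(\gamma)\frac n{\log n}\le v_n\le C(X,\gamma)\frac n{\log n}.$$
*Otherwise, $v_n=n$.*

**Proof:** The lower bound follows from Dvoretzky's theorem, Corollary 2.4 and Theorem 1.2. The upper bound is part 2 of Theorem 1.5.

If $X$ has no nontrivial type, it contains almost isometric copies of $\ell_1^n$, by a theorem of Pisier (see Milman and Schechtman, 1986). So there are $x_1,\dots,x_n\in B(X)$ with $\|\sum a_ix_i\|\ge\gamma\sum|a_i|$ for all scalars $a_i$. On their span, every choice of the values $\pm\gamma$ at these vectors defines a functional of norm at most one. Hence every separating Boolean class shatters them. ■

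### 3.3 The VC dimension of generators of convex hulls

**Proof of Theorem 1.6:** We begin with the lower bound. By Corollaries 2.4 and 2.2, under either hypothesis there is $0<a=a(\gamma)<1$ such that every class which separates the space with margin $\gamma$ has entropy at least $an$ at the scale $a/\sqrt n$.

Suppose that $M\,\mathrm{absconv}(G)$ is such a class. Put $d=\mathrm{VC}(G)$ and $G'=G\cup-G$. By Assouad (1983), the point evaluations, viewed as a Boolean class on $G$, have VC dimension less than $2^{d+1}$. On $G'$ they therefore have VC dimension less than $2^{d+2}$.

For a Boolean class of VC dimension $D$, the expected uniform deviation between the true means and the empirical means of $k$ independent samples is at most $C\sqrt{D/k}$ (see van der Vaart and Wellner, 1996). Apply this to the point evaluations, sampling members of $G'$ according to the weights of a convex combination. With $k=\lceil C2^dM^2\rceil$, every member of $\mathrm{conv}(G')$ is uniformly within $1/(2M)$ of an average of $k$ members of $G'$. Hence the class
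$$F=\Big\{\frac{2M}k\sum_{i=1}^kg_i:\ g_i\in G'\Big\}$$
separates the space with margin $\gamma$. Approximating each summand separately and using Theorem 1.2,
$$an\le H\Big(\frac a{\sqrt n},F\Big)\le k\,H\Big(\frac a{2M\sqrt n},G'\Big)\le Ck(d+1)\log\frac{4M\sqrt n}a .$$
Thus $2^d(d+1)\ge c(\gamma,M)\,n/\log n$, which gives $d\ge\log_2n-O(\log\log n)$.

For the upper bound we use the theorem of Kashin (1977): there are $e_1,\dots,e_{2n}\in\mathbb R^n$ such that
$$|y|\le\sum_{i=1}^{2n}|\langle y,e_i\rangle|\le C_1|y|\qquad(y\in\mathbb R^n),$$
where $C_1$ is absolute. By the Hahn–Banach theorem, for each $x\in B(\ell_2^n)$ there are numbers $\phi_i(x)\in[-1,1]$ with
$$\langle y,x\rangle=\sum_{i=1}^{2n}\langle y,e_i\rangle\,\phi_i(x)\qquad(y\in\mathbb R^n).$$

Let $G=\{\mathrm{sign}(\phi_i-t):i\le2n,\ |t|\le1\}$. On any $m$ points this class has at most $2n(m+1)$ restrictions, so $\mathrm{VC}(G)\le\log_2n+O(\log\log n)$. Since
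$$\phi_i=\frac12\int_{-1}^1\mathrm{sign}(\phi_i-t)\,dt,$$
Riemann sums show that $\phi_i$ is a uniform limit of members of $\mathrm{conv}(G)$. Therefore $C_1\,\mathrm{absconv}(G)$ $\gamma/2$-approximates the dual unit ball. Consequently, $M\,\mathrm{absconv}(G)$ separates $\ell_2^n$ with margin $\gamma$ whenever $M\ge2C_1/\gamma$. ■

**Remark 3.3** *The constant $c(\gamma)$ obtained in Theorem 2.3 is exponentially small in $(1-\gamma)^{-2}$, and we have not determined its correct order as $\gamma\to1$. We also do not know whether part 1 of Theorem 1.5 extends to every norm when $\gamma_0<\gamma<1$, with a constant depending on $\gamma$.*
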